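\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\V{\mathrm{Var}}
\def\cov{\mathrm{Cov}}
\def\ij{\mathrm{IJ}}
\def\one{\mathbf{1}}

\title{\bf Linearity, Adaptivity, and the Limits of Improving on the Infinitesimal Jackknife}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The infinitesimal jackknife (IJ) is usually justified by assuming that the statistic is nearly linear. We ask whether any other variance estimator can do without this assumption. Consider a statistic whose limit is a function of finitely many asymptotically normal sample means. Under a uniform integrability condition, we prove that its variance can be estimated consistently along local alternatives, by any method, if and only if it is asymptotically linear. In that case a subsampling IJ is already consistent. The proof rests on a rigidity theorem: if a function of a finite-dimensional standard normal vector has the same variance under every shift of the mean, then it is affine. With infinitely many means, the equivalence holds for ensembles at all subsample fractions in $(0,1)$ outside a discrete set. We then study Gaussian regression with H\"older smoothness below one, and ensembles built on $k\to\infty$ out of $n$ observations. If the base learner adapts to smoothness at Lepski's rate and has finite fourth moments, no variance estimator has relative error $o_p(\sqrt{k\log k/n})$ at every regression function. For a thresholded dyadic tree, the IJ attains this rate whenever the rate tends to zero. The variance of that forest can therefore be estimated consistently exactly when $k=o(n/\log n)$.
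\end{abstract}

\section{Introduction}

Most estimates are reported with a standard error, and for complicated estimators that standard error usually comes from resampling. For bagged estimators and random forests, a common choice is the infinitesimal jackknife (IJ) of Efron \cite{Efron} and Wager, Hastie and Efron \cite{WHE}. When each base learner is trained on $k$ of the $n$ observations, the ensemble is a U-statistic \cite{MH}. Wager and Athey \cite{WA} and Peng, Mentch and Stefanski \cite{PMS} gave consistency results for the IJ when this U-statistic is dominated by its linear part.

That requirement is restrictive. It is normally met by taking $k$ much smaller than $n$, whereas accurate prediction favors large subsamples. Peng, Mentch and Stefanski show that the IJ counts the variance component of order $j$ roughly $j$ times. They construct higher order versions of the IJ, and they leave open whether such corrections give a better estimator when the nonlinear components matter. In the same direction, Xu, Zhu and Shao \cite{XZS} study an estimator that is exactly unbiased for $k\le n/2$, and prove it consistent under conditions that include $k=o(\sqrt n)$. Behind these efforts lies a basic question. Is linearity needed only by the IJ, or is it needed for a consistent standard error to exist at all?

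Existing impossibility results do not settle this. Beran \cite{Beran} characterized the success of the bootstrap by local equivariance of the limit law. Fang and Santos \cite{FS} showed that, for directionally differentiable functions of an asymptotically Gaussian estimator, the bootstrap is consistent only if the derivative is linear. Leeb and P\"otscher \cite{LP} proved that the risk and distribution of various shrinkage estimators cannot be estimated uniformly consistently. These results concern either a whole distribution or a particular estimator whose local behavior can be computed. A variance is a single number, and a well-designed nonlinear estimator might conceivably keep it locally constant.

In this paper we show that this cannot happen when the limit of the estimator is a function of finitely many normal means. We assume uniform integrability, but the function need not be smooth or even continuous. If any variance estimator is consistent along a set of local alternatives of positive measure, then the statistic is asymptotically linear and a subsampling IJ is consistent along all of them. Within this class, no higher order correction can enlarge the set of statistics that have a consistent standard error. The key step is a characterization of affine functions by constancy of their variance, which to our knowledge is new. We also obtain the conclusion for ensembles with infinite-dimensional Gaussian limits, apart from a discrete set of subsample fractions, and we give a finite-sample bound for bounded learners that needs no limit.

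We then ask how small the subsamples must be. For base learners that adapt to unknown smoothness in Gaussian regression, we bound the error of every variance estimator from below by a multiple of $\sqrt{k\log k/n}$. For a thresholded tree, the IJ attains the bound whenever it tends to zero.

Section 2 reviews the IJ for subsampled ensembles. Section 3 shows that linearity is necessary, and Section 4 treats adaptive learners. Section 5 discusses what remains open. Proofs of the theorems are in the appendices.

\section{Background of the IJ for Subsampled Ensembles}

Let $Z_1,\dots,Z_n$ be i.i.d.\ and let $s=s_k$ be a symmetric, square integrable function of $k\le n$ observations. The ensemble is
\[
U=U_{n,k}=\binom nk^{-1}\sum_{i_1<\dots<i_k}s(Z_{i_1},\dots,Z_{i_k}).
\]
Taking $k=n$ gives the original estimator with no resampling. Let $V_j$ be the variance of the $j$th kernel in the H-decomposition of $s$ \cite{Hoeffding}. The first kernel is $s^1(z)=\E[s\mid Z_1=z]-\E[s]$. With $\zeta_r=\V(\E[s\mid Z_1,\dots,Z_r])$, we have
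\begin{equation}\label{eq:H}
\zeta_r=\sum_{j=1}^r\binom rjV_j,\qquad \V(U)=\sum_{j=1}^k a_j,\qquad
a_j=\frac{\binom kj^2}{\binom nj}V_j\le\Big(\frac kn\Big)^j\binom kjV_j .
\end{equation}
In particular $a_1=k^2\zeta_1/n$ and $\V(U)\le(k/n)\zeta_k$. The near linearity condition of \cite{PMS} is
\begin{equation}\label{eq:PMS}
\frac kn\Big(\frac{\zeta_k}{k\zeta_1}-1\Big)\to0 .
\end{equation}

Let $s^*$ be the value of $s$ on a random subsample, and let $w_i^*$ indicate whether that subsample contains $Z_i$. For $k<n$ we write
\[
\ij=\ij_{n,k}=\Big(\frac n{n-k}\Big)^2\sum_{i=1}^n\cov_*^2(s^*,w_i^*),
\]
where $\cov_*$ is conditional on the data. This is the pseudo-IJ of \cite{PMS} with the finite-sample correction used there. The following facts are known \cite{ES,PMS}.

\begin{lemma}\label{lem:IJ}
For fixed data, $\sqrt{\ij}$ is a seminorm in the kernel $s$ that vanishes on constants. Moreover,
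\[
\E[\ij]=\sum_{j=1}^k\frac{j\,a_j}{1-j/n}.
\]
If $s=\sum_{i\le k}t(Z_i)$, then $\ij=k^2(n-1)^{-2}\sum_{i\le n}(t(Z_i)-\bar t)^2$, where $\bar t$ is the sample mean.
\end{lemma}

\begin{proof}
Let $U_{-i}$ be the ensemble built without $Z_i$. Then $\cov_*(s^*,w_i^*)=(1-k/n)(U-U_{-i})$, so $\ij=\sum_i(U-U_{-i})^2$. This gives the first and last claims. Since $U$ is the average of the $U_{-i}$, we have $\E(U-U_{-i})^2=\V(U_{-i})-\V(U)=\sum_ja_j\,j/(n-j)$.
\end{proof}

A \emph{variance estimator} $\hat V_n$ will mean any function of the data and of independent auxiliary randomness. It may use full knowledge of the base learner and any number of trees.

\section{Consistent Variance Estimation Requires Linearity}

\subsection{Functions with Constant Variance}

We begin with a single observation from a normal distribution with unknown mean. Affine functions of that observation have a variance that is free of the mean. There are no other such functions.

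\begin{theorem}\label{thm:rigid}
Let $W\sim\mathcal N(0,I_D)$ with $D<\infty$, and let $F:\R^D\to\R$ be measurable with $\E F(h+W)^2<\infty$ for all $h$. If $h\mapsto\V(F(h+W))$ is constant on a set of positive Lebesgue measure, then $F$ is almost everywhere equal to an affine function.
\end{theorem}

The proof is in Appendix A. For intuition, recall Halmos's notion of the degree of a parameter, the number of observations needed to estimate it without bias \cite{Halmos}. If $\theta=\E[U]$ has degree $k$, then $\theta^2$ has degree $2k$. On the other hand, $U^2$ is an average over pairs of subsamples, and a typical pair uses only $2k-k^2/n$ observations. If $\E[U^2]-\theta^2$ were constant, then $\theta^2$ would effectively need fewer than $2k$ observations, so $\theta$ would need fewer than $k$. The argument could then be repeated. In the normal model, the role of the degree is played by the growth of $\E F(h+W)$ for imaginary $h$, and this descent can be carried out exactly.

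\subsection{Estimators and Ensembles with Gaussian Limits}

Now let $D\le\infty$, and let $W$ have $D$ independent standard normal coordinates. When $D=\infty$, the local parameter $h$ ranges over finitely supported sequences, and \emph{affine} means $F(W)=a+b\cdot W$ almost surely with $b\in\ell^2$.

\begin{assumption}\label{ass}
Let $s_n$ be symmetric statistics, and let $S_n=\tau_n(s_n-\theta_n)$ for constants $\tau_n>0$ and $\theta_n$. Let $\Delta_n=n^{-1/2}\sum_{i\le n}\psi_n(Z_i)$, where the $D$ coordinates of $\psi_n$ are centered and orthonormal under $P$, and each satisfies the Lindeberg condition.
\begin{enumerate}
\item[(a)] Under $P$, $(S_n,\Delta_n)\Rightarrow(F(W),W)$ for a measurable $F$ that is not almost surely constant.
\item[(b)] There are distributions $P_{n,h}$, with $P_{n,0}=P$, such that $\log(dP_{n,h}^n/dP^n)=h\cdot\Delta_n-|h|^2/2+o_p(1)$ under $P$.
\item[(c)] For each $h$, the variables $S_n^2$ are uniformly integrable under $P_{n,h}^n$.
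\end{enumerate}
\end{assumption}

Part (b) is local asymptotic normality. Suppose, for instance, that each coordinate of $\psi_n$ is bounded by $o(\sqrt n)$. Then (b) holds with $dP_{n,h}=(1+h\cdot\psi_n/\sqrt n)\,dP$. The likelihood ratios have bounded moments of all orders, so (c) follows from $\sup_n\E_P|S_n|^3<\infty$.

When $F$ is affine, $S_n$ is approximated in $L^2$ by sums of i.i.d.\ terms, and we call $s_n$ \emph{asymptotically linear}. We say that $\hat V_n$ is \emph{consistent at $h$} if $\hat V_n/\V(U_{n,k})\to1$ in probability, where both the data and the variance are taken under $P_{k,h}$.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds and that $k/n\to p\in(0,1]$.
\begin{enumerate}
\item Let $F$ be affine. If $p<1$, then $\ij_{n,k}$ is consistent at every $h$. If $p=1$, then so is $(\tau_m/\tau_k)^2(n/m)\,\ij_{n,m}$ with $m=\lfloor n/2\rfloor$.
\item Let $F$ be non-affine and $D<\infty$. Then every variance estimator is consistent at most on a Lebesgue null set of $h$.
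\item Let $F$ be non-affine and $D=\infty$. Then there exist an $h$ and a set $E\subset(0,1)$, depending only on $F$, such that for $p\in(0,1)\setminus E$ no variance estimator is consistent at both $0$ and $h$. The set $E$ has finitely many points in each interval $(0,1-\epsilon]$.
\end{enumerate}
\end{theorem}

Part 1 is in the spirit of the delete-$d$ jackknife theory of Shao and Wu \cite{SW}. Parts 2 and 3 are the converse. Their proofs use contiguity, as in \cite{LP}, to show that an estimable variance must be locally constant. The new step is to deduce linearity from that.

\begin{corollary}
Suppose that Assumption \ref{ass} holds with $D<\infty$ and $\tau_n=\sqrt n$. The following are equivalent.
\begin{enumerate}
\item Some estimator of $\V(s_n)$ is consistent at every $h$ in a set of positive measure.
\item The statistic $s_n$ is asymptotically linear.
\item The half-sample estimator $\ij_{n,\lfloor n/2\rfloor}$ is consistent for $\V(s_n)$ at every $h$.
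\end{enumerate}
\end{corollary}

This is the case $k=n$ of Theorem \ref{thm:main}.

\medskip
\noindent\textbf{Example 1: Estimation After Model Selection.}
Let $Z$ be bounded with mean zero and variance one under $P$, and let $s_n=\bar Z\,\one\{|\bar Z|>c/\sqrt n\}$ with $c>0$. Assumption \ref{ass} holds with $F(w)=w\,\one\{|w|>c\}$. Thus neither $s_n$ nor any of its ensembles with $p>0$ has a variance estimator that is consistent outside a null set of $h$. Non-affine limits of the same form arise for $C_p$ selection and for the lasso \cite{KF} in a fixed dimension when some coefficients vanish. The theorem also rules out repairs by bootstrap smoothing, model averaging or other shrinkage, as long as the modified estimator satisfies Assumption \ref{ass} with $D<\infty$ and a non-affine limit.

\medskip
\noindent\textbf{Example 2: Stumps.}
Near its optimal split point, the prediction of a regression stump converges to a two-valued functional of a Brownian motion \cite{BY}. Limits of this kind have $D=\infty$, with $\psi_n$ localized near the split, and they motivate part 3. A two-valued $F$ is never affine.

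\begin{remark}
Assumption \ref{ass}(a) cannot simply be dropped. Take bounded $\psi$ and $S_n=(2D_n)^{-1/2}\sum_{j\le D_n}(\Delta_{n,j}^2-1)$, with $D_n\to\infty$ slowly. This statistic is not asymptotically linear, yet its variance tends to one under every $P_{n,h}$. Its limit is normal and independent of $W$, so (a) fails.
\end{remark}

\subsection{Bounded Learners Without a Gaussian Limit}

Nearest neighbor rules depend on a few observations and fall outside Assumption \ref{ass}. The next bound needs no limit. Write $d_H(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$.

\begin{theorem}\label{thm:bounded}
Let $s$ take values in $[0,1]$, let $\nu=k\zeta_1$ under $P$, and suppose that $k/n\le\nu$. For every $\hat V_n\ge0$ there is a $Q$ with $d_H(P,Q)\le(2k\nu)^{-1/2}$ and
\[
Q^n\left(\Big|\log\frac{\hat V_n}{\V_Q(U)}\Big|\ge\frac1{15}\sqrt{\frac{k\nu}{n}}\right)\ge\frac14 .
\]
\end{theorem}

\noindent\textbf{Example 3: Nearest Neighbor.}
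Let $s$ be the response of the nearest neighbor of a fixed point, with no ties. Suppose the responses lie in $[0,1]$, have variance $\sigma^2>0$ and are independent of the covariates under $P$. Then $\zeta_k=\sigma^2$ and $\zeta_1=\sigma^2/(2k-1)$, so \eqref{eq:PMS} holds exactly when $k/n\to0$. If instead $k/n\to p\in(0,\sigma^2/2)$, then no variance estimator is uniformly consistent over a Hellinger ball whose radius is of order $n^{-1/2}$.

\section{Adaptive Learners and the Subsample Size}

\subsection{A Lower Bound for All Variance Estimators}

Let $Z=(X,Y)$, where $X$ is uniform on $[0,1]^d$, $Y=f(X)+\varepsilon$, and $\varepsilon\sim\mathcal N(0,1)$ is independent of $X$. The base learner estimates $f(x_0)$ at an interior point $x_0$. Fix $0<\beta<1$ and put $\alpha=2\beta/(2\beta+d)$. The set
\[
\mathcal F_\beta=\{f:\ |f|\le1,\ |f(x)-f(x')|\le|x-x'|^\beta\}
\]
is a compact metric space under the uniform norm.

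\begin{definition}\label{def:adapt}
The learner $s_k$ is \emph{adaptive} on $\mathcal F_\beta$ if there are $M,\epsilon>0$ such that
\begin{enumerate}
\item[(a)] $\sup_{f\in\mathcal F_\beta}\E_f(s_k-f(x_0))^2\le M(\log k/k)^\alpha$ for all large $k$;
\item[(b)] $\E_f(s_k-f(x_0))^2=O(k^{-\alpha-\epsilon})$ for each Lipschitz $f\in\mathcal F_\beta$.
\end{enumerate}
\end{definition}

The rate in (a) is Lepski's rate, the best that is compatible with (b) \cite{Lepski,BL}. Define
\[
\kappa_n=\sqrt{k\log k/n}.
\]

\begin{theorem}\label{thm:lower}
Let $s_k$ be adaptive on $\mathcal F_\beta$, with $\E_f[s_k^4]<\infty$ for each $k$ and $f$. Let $k\to\infty$ with $k\le n$. There is a $\delta>0$ such that, for every variance estimator and for all $f$ outside a meagre subset of $\mathcal F_\beta$,
\[
\P_f\Big(e^{-\delta\kappa_n}\V_f(U)\le\hat V_n\le e^{\delta\kappa_n}\V_f(U)\Big)<\frac45\qquad\text{for infinitely many }n .
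\]
The same holds with $n$ restricted to any given subsequence.
\end{theorem}

By Baire's theorem, the failure occurs on a dense set of fixed regression functions, so it is not caused by a demand for uniformity. When $k$ is proportional to $n$, every variance estimator misses by a factor of $\exp(c\sqrt{\log n})$ at these functions, infinitely often and with probability above $1/5$.

The proof follows a path of nearly indistinguishable regression functions. If the variance can be estimated, it changes slowly along the path. The mean of the ensemble then changes too slowly to follow $f(x_0)$. Bounding a change of mean by a standard deviation is the device of Brown and Low \cite{BL}, and versions along paths appear in \cite{DSH}. Category arguments were used for resampling by Putter and van Zwet \cite{PvZ}.

\subsection{The IJ Attains the Bound}

Let $C_0=[0,1]^d$, and let $C_j$ be the half of $C_{j-1}$ that contains $x_0$, with the coordinates cut in turn. The Haar functions along this branch are
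\[
\chi_0=1,\qquad\chi_j=2^{(j-1)/2}\big(\one_{C_j}-\one_{C_{j-1}\setminus C_j}\big).
\]
Let $\ell=\log k$, and let $J$ be the largest integer with $2^J\le k/\ell^4$. Let $\eta_0(u)=u$, and for $j\ge1$ let $\eta_j(u)=\mathrm{sign}(u)(|u|-3\sqrt\ell)_+$. For large $k$, the \emph{thresholded dyadic tree} is
\begin{equation}\label{eq:tree}
s_k=\frac1{\sqrt k}\sum_{j=0}^J\chi_j(x_0)\,\eta_j\Big(\frac1{\sqrt k}\sum_{i=1}^kY_i\chi_j(X_i)\Big).
\end{equation}
This is the soft thresholding estimator of Donoho and Johnstone \cite{DJ}. A split contributes only when the contrast between its two halves is large.

\begin{theorem}\label{thm:upper}
The tree \eqref{eq:tree} is adaptive on $\mathcal F_\beta$ for every $0<\beta<1$. If $k\to\infty$ and $\kappa_n\to0$, then uniformly over all measurable $f$ with $|f|\le1$,
\[
\frac{\ij}{\V_f(U)}=1+O_p(\kappa_n)\qquad\text{and}\qquad\frac{U-\E_f[U]}{\sqrt{\ij}}\Rightarrow\mathcal N(0,1).
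\]
\end{theorem}

The proof does not use \eqref{eq:PMS}. It bounds $\zeta_r/(r\zeta_1)$ at the intermediate order $r\approx k/\log k$ instead. Since $\kappa_n\to0$ is equivalent to $k=o(n/\log n)$, the last two theorems give an exact threshold.

\begin{corollary}
For the forest built from \eqref{eq:tree} with $k\to\infty$, some variance estimator is ratio consistent at every $f\in\mathcal F_\beta$ if and only if $k=o(n/\log n)$. In that case the IJ has relative error $O_p(\kappa_n)$, and no estimator has relative error $o_p(\kappa_n)$ at every $f\in\mathcal F_\beta$.
\end{corollary}

\section{Discussion}

The bias of the IJ for nonlinear ensembles suggests that a better estimator should be available. In the settings studied here, removing that bias does not remove the difficulty. With a finite-dimensional Gaussian limit, nonlinearity makes the variance change between distributions that the data cannot separate. For the adaptive forest of Section 4, the first order IJ already has the best possible rate.

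Several questions remain. We have not proved Theorem \ref{thm:rigid} for $D=\infty$. This is why part 3 of Theorem \ref{thm:main} excludes a discrete set of fractions and the case $p=1$. The matching upper bound in Section 4 is proved for one tree, with all subsamples used, and its intervals cover $\E_f[U]$ rather than $f(x_0)$. Higher order corrections may still improve constants, and they may help for high-dimensional statistics like the one in Remark 1. Finally, our lower bounds do not exclude confidence intervals that avoid consistent variance estimation.

\appendix

\section{Proofs for the Necessity of Linearity}

\noindent\textbf{Proof of Theorem \ref{thm:rigid}:}
For $z\in\C^D$ let $\varphi(z)=(2\pi)^{-D/2}\exp(-\sum_jz_j^2/2)$, so that $|\varphi(x+iy)|=\varphi(x)e^{|y|^2/2}$. Define
\[
H(z)=\int_{\R^D}F(u)\varphi(u-z)\,du,\qquad M(z)=\int_{\R^D}F(u)^2\varphi(u-z)\,du .
\]
Up to an entire factor, these are Laplace transforms that converge everywhere, so both are entire. The variance $M-H^2$ is real analytic on $\R^D$ and equals a constant $c$ on a set of positive measure. Hence
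\begin{equation}\label{eq:id}
M=H^2+c\quad\text{on }\C^D .
\end{equation}
For real $x$ we have $\nabla H(x)=\cov(F(x+W),W)$, so $|\nabla H(x)|^2\le c$ by Bessel's inequality. Thus $M(x)=O(1+|x|^2)$ on $\R^D$.

We claim that there is a $C\ge c$ such that, for every integer $m\ge2$,
\begin{equation}\label{eq:growth}
|H(x+iy)|^2\le C(m-1)^D\big(m(D+1)+|x|^2\big)\,e^{|y|^2/m}.
\end{equation}
Since $F^2\ge0$, we have $|M(x+iy)|\le M(x)e^{|y|^2/2}$. Together with \eqref{eq:id}, this gives the case $m=2$ for a suitable $C$, which we now fix.

Suppose that \eqref{eq:growth} holds for $m$. We invert the Gaussian smoothing by adding imaginary noise, as in \cite{Stefanski}, and set $G(z)=\E H(z+iW)$. Because
\[
\E\, e^{|y+W|^2/(2m)}=\Big(\frac m{m-1}\Big)^{D/2}e^{|y|^2/(2(m-1))},
\]
the function $G$ is entire and satisfies
\begin{equation}\label{eq:G}
|G(x+iy)|^2\le Cm^D\big(m(D+1)+|x|^2\big)\,e^{|y|^2/(m-1)} .
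\end{equation}
Let $W'$ be an independent copy of $W$. The law of $W'+iW$ is invariant under multiplication by $e^{it}$. The mean value property therefore gives $\E G(x+W')=\E H(x+W'+iW)=H(x)$, where \eqref{eq:growth} justifies Fubini's theorem. By uniqueness of Laplace transforms, $G=F$ almost everywhere on $\R^D$.

We may thus replace $F$ by $G$ in the definition of $M$. By \eqref{eq:G}, the new integrand is entire in $u$ and has Gaussian decay in $\mathrm{Re}\,u$, uniformly for bounded $\mathrm{Im}\,u$. Shifting the contour by $i\vartheta y$ gives
\[
M(x+iy)=\int_{\R^D}G(u+i\vartheta y)^2\,\varphi\big(u-x-i(1-\vartheta)y\big)\,du .
\]
Therefore
\[
|M(x+iy)|\le Cm^D\big(m(D+1)+D+|x|^2\big)\exp\Big\{|y|^2\Big(\frac{\vartheta^2}{m-1}+\frac{(1-\vartheta)^2}2\Big)\Big\}.
\]
For $\vartheta=(m-1)/(m+1)$, the coefficient of $|y|^2$ is $1/(m+1)$. Since $|H|^2\le|M|+c$ and $c\le C$, this proves \eqref{eq:growth} for $m+1$.

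Now take $m=\lceil|y|^2\rceil+2$ in \eqref{eq:growth}. It follows that $H$ has polynomial growth on $\C^D$, so $H$ is a polynomial by Liouville's theorem. Its gradient is bounded on $\R^D$, so it is affine. Gaussian smoothing is injective and fixes affine functions. Hence $F=H$ almost everywhere. \hfill$\blacksquare$

\medskip
For Theorem \ref{thm:main} we first identify the limiting variance. Let $W'$ be an independent copy of $W$, and let $\nu_j(h)$ be the squared norm of the component of degree $j$ in the Hermite expansion of $F(h+W)$. By Mehler's formula,
\begin{equation}\label{eq:vp}
v_p(h):=\V\Big(\E\big[F(h+\sqrt p\,W+\sqrt{1-p}\,W')\mid W\big]\Big)=\sum_{j\ge1}p^j\nu_j(h).
\end{equation}

\begin{lemma}\label{lem:limit}
Under the conditions of Theorem \ref{thm:main}, $P_{k,h}^n$ and $P^n$ are mutually contiguous, and $\tau_k^2\V(U_{n,k})\to v_p(h)\in(0,\infty)$ under $P_{k,h}$.
\end{lemma}

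\begin{proof}
Choose an integer $L$ with $n\le Lk$. By Assumption \ref{ass}(b) and Le Cam's first lemma \cite[Chapter 6]{vdV}, $P_{k,h}^{Lk}$ and $P^{Lk}$ are mutually contiguous, and so are their marginals. By Le Cam's third lemma, $(S_k,\Delta_k)\Rightarrow(F(h+W),h+W)$ under $P_{k,h}$. Part (c) then shows that $F(h+W)$ is square integrable. It is not constant, so $0<v_p(h)<\infty$.

Given $\epsilon>0$, choose a bounded continuous function $G$ of finitely many coordinates with $\E(F-G)^2(h+W)\le\epsilon^2$. By (c), $\limsup\E(S_k-G(\Delta_k))^2\le\epsilon^2$ under $P_{k,h}$. Both $\V(U)^{1/2}$ and $v_p(h)^{1/2}$ are seminorms dominated by the corresponding $L^2$ norms. It therefore suffices to treat the kernel $G(\Delta_k)$.

For this kernel, $\V(U)$ is the covariance of its values on two independently chosen subsamples. Their overlap divided by $k$ tends to $p$ in probability. The summands of $\Delta_k$ are i.i.d., and their sum converges to $\mathcal N(h,I)$. Taking logarithms of characteristic functions shows that a sum of $(t+o(1))k$ of them converges to $\mathcal N(th,tI)$. Apply this to the shared block and to the two unshared blocks, which are independent. The covariance converges to \eqref{eq:vp} with $G$ in place of $F$.
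\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}:}
\emph{Part 1.} Let $F(W)=a+b\cdot W$, so that $v_p(h)=p|b|^2$. Suppose first that $p<1$. Let $b'$ agree with $b$ in finitely many coordinates and vanish elsewhere. By Assumption \ref{ass}(a) and (c),
\[
\E_P(S_k-a-b'\cdot\Delta_k)^2\to|b-b'|^2 .
\]
By Lemma \ref{lem:IJ} and \eqref{eq:H}, the expected IJ of any kernel is at most $C_p$ times the variance of that kernel, for large $n$. The IJ of the kernel $b'\cdot\Delta_k$ tends to $p|b'|^2$ in probability, by Lemma \ref{lem:IJ} and the Lindeberg condition. Using the seminorm property and letting $b'\to b$, we get $\tau_k^2\ij_{n,k}\to p|b|^2$ in $P^n$-probability. Lemma \ref{lem:limit} then gives consistency at every $h$. If $p=1$, the same argument with $m$ in place of $k$ gives $\tau_m^2(n/m)\ij_{n,m}\to|b|^2$, and Lemma \ref{lem:limit} applies again.

\emph{Part 2.} If $\hat V_n$ is consistent at $h$, then Lemma \ref{lem:limit} gives $\tau_k^2\hat V_n\to v_p(h)$ in $P^n$-probability. All such $h$ therefore lie in one level set of $v_p$. Suppose that this level set has positive measure. Put $\tilde F(w)=\E F(\sqrt p\,w+\sqrt{1-p}\,W')$, so that $v_p(h)=\V(\tilde F(h/\sqrt p+W))$. By Theorem \ref{thm:rigid}, $\tilde F$ is affine. Hence $\E F(h+W)=\E\tilde F(h/\sqrt p+W)$ is affine in $h$, and so $F$ is affine. This is a contradiction.

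\emph{Part 3.} For $h\in\ell^2$ put $H(h)=\E[F(W)\exp(h\cdot W-|h|^2/2)]$. The exponential is an $L^2$-valued power series in $h$ whose $j$th term has norm $|h|^j/\sqrt{j!}$. Thus $H$ is smooth on $\ell^2$, with derivatives bounded on bounded sets. For finitely supported $h$ we have $\partial_jH(h)=\E[W_jF(h+W)]$, and so $\nu_1(h)=|\nabla H(h)|^2$.

Suppose that $\nu_1$ is constant. By continuity, $|\nabla H|$ is constant on $\ell^2$. We show that $H$ is affine by the classical argument for the eikonal equation. This is clear if the constant is zero, so rescale it to one. Differentiation gives $\nabla^2H\,\nabla H=0$, so the gradient flow moves along straight lines. With $e=\nabla H(0)$, it follows that $H(te)=H(0)+t$ for all real $t$. Since $H$ is 1-Lipschitz,
\[
t-|x-te|\le H(x)-H(0)\le|x+te|-t .
\]
Letting $t\to\infty$ gives $H(x)=H(0)+e\cdot x$. The exponentials span a dense subspace of $L^2$, so $F$ is affine, contrary to the hypothesis.

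Hence $\nu_1(h)\ne\nu_1(0)$ for some finitely supported $h$. By \eqref{eq:vp}, $v_p(h)-v_p(0)$ is a nonzero power series in $p$ that converges on the unit disc. Let $E$ be its set of zeros in $(0,1)$. As in part 2, consistency at both $0$ and $h$ forces $v_p(h)=v_p(0)$. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:bounded}:}
Write $p=k/n$, and let $s^1_Q$ be the first kernel computed under $Q$. Define $dQ_t\propto e^{u_t}dP$ by $u_0=0$ and $du_t/dt=s^1_{Q_t}$. The right side is bounded and locally Lipschitz in $u_t$ for the uniform norm, so the solution exists for all $t$. The score of this path is $s^1_{Q_t}$. Hence
\[
\frac d{dt}\E_{Q_t}[s]=k\zeta_1(Q_t)=:\nu_t,
\]
and the Hellinger speed of the path is $\frac12\sqrt{\nu_t/k}$.

Since $0\le s\le1$, we have $\int_0^\infty\nu_t\,dt\le1$. There is therefore a first time $T$ with $\nu_T=\nu/2$. Before that time the speed is at most $\nu_t/\sqrt{2k\nu}$, so the path up to $T$ has length at most $(2k\nu)^{-1/2}$. By \eqref{eq:H} and $\zeta_k\le1/4$,
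\[
\V_P(U)\ge p\nu,\qquad\V_{Q_T}(U)\le p\nu/2+p^2/4\le3p\nu/4 .
\]
Cut the path into $m=\lceil\sqrt{2/(p\nu)}\,\rceil$ pieces of length at most $1/(2\sqrt n)$. Since $p\le\nu\le1/4$, we have $m\le2/\sqrt{p\nu}$. Across some piece, $\log\V(U)$ changes by at least $\log(4/3)/m>\frac2{15}\sqrt{p\nu}$. The events that $\log\hat V_n$ lies within $\sqrt{p\nu}/15$ of the two endpoint values are then disjoint. The two $n$-sample laws are within $1/2$ in total variation, so one of these events has probability at most $3/4$ under its own law. \hfill$\blacksquare$

\section{Proofs and Calculations for Adaptive Learners}

\noindent\textbf{Proof of Theorem \ref{thm:lower}:}
Let $g_\lambda(x)=\frac12(\lambda-|x-x_0|)_+^\beta$. This function has H\"older constant $1/2$, and $\|g_\lambda\|_2^2=c_0\lambda^{2\beta+d}$ for small $\lambda$. With $M$ and $\epsilon$ from Definition \ref{def:adapt}, choose $A$ such that $(A^2/c_0)^{\alpha/2}>4\sqrt M$, and put $\delta=\epsilon/(8A)$.

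Let $\mathcal A_n(f)$ be the event in the theorem, and let
\[
\mathcal E_N=\{f\in\mathcal F_\beta:\ \P_f(\mathcal A_n(f))\ge4/5\text{ for all }n\ge N\}.
\]
It suffices to show that each $\mathcal E_N$ is nowhere dense. The $\chi^2$ divergence between the $n$-sample laws for $f+g$ and $f$ is $(\E e^{g(X)^2})^n-1$. With the finite fourth moment, this shows that $\V_f(U)$ is continuous in $f$, and that $\P_f$ is continuous in total variation. Thus $\mathcal E_N$ is closed.

Suppose that $\mathcal E_N$ has an interior point. By mollifying and shrinking that point, we find that $\mathcal E_N$ contains a neighborhood of a Lipschitz function $f_0\in(1-\gamma)\mathcal F_\beta$ for some $\gamma>0$. Choose $\rho\in(0,1)$ such that $|f_0(x)-f_0(x')|\le\frac12|x-x'|^\beta$ when $|x-x'|\le\rho$. If $\lambda^\beta\le\gamma\rho^\beta$, then $f_0+tg_\lambda\in\mathcal F_\beta$ for all $t\in[0,1]$, as one sees by treating distances below and above $\rho$ separately. For small $\lambda$, this whole segment lies in $\mathcal E_N$.

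Put $\ell=\log k$ and $m=\lceil A\sqrt{n\ell/k}\,\rceil$. Define $\lambda$ by $c_0\lambda^{2\beta+d}=m^2/n$, so that $\lambda\to0$. Let $g=g_\lambda/m$ and $f_j=f_0+jg$ for $0\le j\le m$. For large $n$, we have $f_j\in\mathcal E_N$, $n\|g\|_2^2=1$ and $|g|\le1$. Let $\mu_j$ and $\sigma_j$ be the mean and standard deviation of $U$ under $f_j$.

Consecutive laws have Kullback--Leibler divergence $1/2$, so they are within $1/2$ in total variation by Pinsker's inequality. Under $f_j$, the events $\mathcal A_n(f_j)$ and $\mathcal A_n(f_{j+1})$ have probabilities at least $0.8$ and $0.3$, so they intersect. Also, the $\chi^2$ divergence between consecutive laws is at most $e^{e-1}-1<9$. The first fact and the Cauchy--Schwarz inequality give, respectively,
\[
\sigma_{j+1}\le e^{\delta\kappa_n}\sigma_j,\qquad|\mu_{j+1}-\mu_j|\le3\sigma_j .
\]
For large $n$ we have $\kappa_nm\le2A\ell$, so $e^{\delta\kappa_nm}\le k^{\epsilon/4}$. By \eqref{eq:H} and Definition \ref{def:adapt}(b), $\sigma_0^2=O((k/n)k^{-\alpha-\epsilon})$. Therefore
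\[
|\mu_m-\mu_0|\le3m\,k^{\epsilon/4}\sigma_0=O\big(\sqrt\ell\,k^{-\alpha/2-\epsilon/4}\big)=o(k^{-\alpha/2}).
\]
Since $\E[U]=\E[s_k]$, Definition \ref{def:adapt} also gives $|\mu_0-f_0(x_0)|=o(k^{-\alpha/2})$ and $|\mu_m-f_m(x_0)|\le\sqrt M(\ell/k)^{\alpha/2}$. These three bounds contradict
\[
f_m(x_0)-f_0(x_0)=\tfrac12\lambda^\beta\ge\tfrac12\big(A^2\ell/(c_0k)\big)^{\alpha/2}>2\sqrt M\,(\ell/k)^{\alpha/2}.
\]
The argument is unchanged along a subsequence. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:upper}:}
Throughout, $k$ is large and $C$ does not depend on $f$, $j$, $k$ or $n$. Put $\xi_j(z)=k^{-1/2}y\chi_j(x)$. Then $|\xi_j(z)|\le|y|/\ell^2$ and $\E\xi_j^2\le2/k$. The inequality $e^t\le1+t+t^2e^{|t|}/2$ gives
\begin{equation}\label{eq:mgf}
\E\,e^{u(\xi_j-\E\xi_j)}\le e^{2u^2/k}\qquad\text{for }|u|\le18\sqrt\ell .
\end{equation}
Since $\int|\chi_i\chi_j|\le2\cdot2^{-|i-j|/2}$, we also have, for all real $t_j$,
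\begin{equation}\label{eq:schur}
\Big\|\sum_jt_j|\chi_j|\Big\|_2^2\le C\sum_jt_j^2 .
\end{equation}

\emph{Step 1: Adaptivity.}
Suppose that $|f|\le1$ and that $f$ is H\"older with exponent $\beta'\in(0,1]$. In this step only, $C$ may depend on $\beta'$ and the H\"older constant. Let $c_j=\int f\chi_j$. The sum $\sum_{i\le j}c_i\chi_i(x_0)$ is the average of $f$ over $C_j$. Hence $|c_j\chi_j(x_0)|\le C2^{-j\beta'/d}$, and stopping at level $J$ costs at most $C2^{-J\beta'/d}$.

Let $N_j=\sum_{i\le k}\xi_j(Z_i)-\sqrt k\,c_j$. For $j\ge1$, soft thresholding satisfies
\[
|\eta_j(\sqrt k\,c_j+N_j)-\sqrt k\,c_j|\le\min(\sqrt k|c_j|,6\sqrt\ell)+(|N_j|-3\sqrt\ell)_+ .
\]
Using $t_+^2\le e^{\sqrt\ell\,t}$ and \eqref{eq:mgf}, the last term has second moment at most $2/k$. Minkowski's inequality now gives
\[
\|s_k-f(x_0)\|_2\le C\sum_{j\ge1}\min\Big(2^{-j\beta'/d},\sqrt{2^j\ell/k}\Big)+\frac C{\sqrt k}+C2^{-J\beta'/d}\le C\Big(\frac\ell k\Big)^{\beta'/(2\beta'+d)} .
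\]
The choices $\beta'=\beta$ and $\beta'=1$ prove adaptivity. From now on we assume only that $|f|\le1$.

\emph{Step 2: The probability of keeping a split changes slowly.}
For $k/2\le m\le k$, let $R=\sum_{i\le m}\xi_j(Z_i)$ and $g_{j,m}(u)=\E\,\eta_j(u+R)$. Given the covariates, $R$ is normal with variance $k^{-1}\sum_{i\le m}\chi_j(X_i)^2$. Let $\mathcal G$ be the event that this variance is at least $1/4$. The binomial Chernoff bound gives $\P(\mathcal G^c)\le e^{-\ell^4/8}\le k^{-10}$. Note that $\eta_j'\in\{0,1\}$ almost everywhere, and define
\[
\pi_{j,m}(u)=\P\big(\eta_j'(u+R)=1,\ \mathcal G\big)+k^{-10}.
\]
Differentiate the conditional normal density in $u$, and split according to whether the standardized normal variable $N$ exceeds $\rho=\sqrt{20\ell}$ in absolute value. This gives
\[
|\pi_{j,m}'|\le2\rho(\pi_{j,m}-k^{-10})+2\E\big[|N|\one\{|N|>\rho\}\big]\le2\rho\,\pi_{j,m}.
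\]
With $L=9\sqrt\ell$, we conclude that
\begin{equation}\label{eq:shift}
\pi_{j,m}(u)\le e^{L|u-v|}\pi_{j,m}(v),\qquad0\le\pi_{j,m}-k^{-10}\le g_{j,m}'\le\pi_{j,m}.
\end{equation}

\emph{Step 3: The linear part.}
Put $q_j=\pi_{j,k-1}(0)$, $b_j=\chi_j(x_0)q_j$ and $B^2=\sum_jb_j^2$. Then $B\ge b_0\ge1$. Let $K=\sum_jb_j\chi_j$ and $\bar K=\sum_jb_j|\chi_j|$. We have $\|K\|_2=B$, $\|\bar K\|_2\le CB$ by \eqref{eq:schur}, and $\|\bar K\|_\infty\le B\sqrt k$. Since
\[
\E[s\mid Z_1=z]=k^{-1/2}\sum_j\chi_j(x_0)\,g_{j,k-1}(\xi_j(z)),
\]
it follows from \eqref{eq:shift} that $ks^1(z)=yK(x)+e(z)+\text{constant}$, where
\[
|e(z)|\le|y|\big(\exp(9|y|\ell^{-3/2})-1\big)\bar K(x)+C|y|k^{-9}.
\]
Thus $\|e\|_2=o(B)$ uniformly in $f$. Also $\V(YK(X))\ge\E\V(YK(X)\mid X)=B^2$, and $\E\bar K(X)^4\le CkB^4$. Hence
\begin{equation}\label{eq:lin}
k^2\zeta_1\ge B^2/2\ge1/2,\qquad\E[s^1(Z)^4]\le Ck\zeta_1^2 .
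\end{equation}

\emph{Step 4: An intermediate order.}
Let $r=\lfloor k/\ell\rfloor$. We show that $\zeta_r\le Cr\zeta_1$. With $T_j=\sum_{i=2}^r\xi_j(Z_i)$, we have
\[
\Psi:=\E[s\mid Z_1,\dots,Z_r]=k^{-1/2}\sum_j\chi_j(x_0)\,g_{j,k-r}\big(\xi_j(Z_1)+T_j\big).
\]
Let $\Psi'$ be the same expression with each $\xi_j(Z_1)$ replaced by zero. The Efron--Stein inequality \cite{ES} gives $\zeta_r\le r\,\E\V(\Psi\mid Z_2,\dots,Z_r)\le r\,\E(\Psi-\Psi')^2$. Write $\pi_j=\pi_{j,k-r}$. By \eqref{eq:shift},
\[
|\Psi-\Psi'|\le k^{-1}|Y_1|e^{|Y_1|}\sum_j\chi_j(x_0)\pi_j(T_j)|\chi_j(X_1)| .
\]
Conditioning on the $T_j$ and applying \eqref{eq:schur} yields
\[
\zeta_r\le Crk^{-2}\sum_j\chi_j(x_0)^2\,\E[\pi_j(T_j)^2].
\]
Since $L^2r/k\le81$, \eqref{eq:mgf}, \eqref{eq:shift} and Jensen's inequality give
\begin{align*}
\E[\pi_j(T_j)^2]&\le\pi_j(\E T_j)^2\,\E e^{2L|T_j-\E T_j|}\le C\pi_j(\E T_j)^2,\\
\E[\pi_j(T_j)]&\ge\pi_j(\E T_j)\,e^{-L\E|T_j-\E T_j|}\ge\pi_j(\E T_j)/C .
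\end{align*}
Moreover, $\E[\pi_j(T_j)]\le\E[g'_{j,k-r}(T_j)]+k^{-10}=g'_{j,k-1}(0)+k^{-10}\le2q_j$. Therefore $\E[\pi_j(T_j)^2]\le Cq_j^2$, and \eqref{eq:lin} gives $\zeta_r\le CrB^2/k^2\le Cr\zeta_1$.

\emph{Step 5: The nonlinear part.}
Let $\gamma=k^2/(nr)$. Then $\gamma\le2\kappa_n^2\to0$ and $a_1=\gamma r\zeta_1$. For $j\le r/2$ we have $\binom kj\le(2k/r)^j\binom rj$, so \eqref{eq:H} gives $a_j\le(2\gamma)^j\binom rjV_j$. Once $2\gamma\le1/2$, it follows that
\[
\sum_{2\le j\le r/2}ja_j\le8\gamma^2\zeta_r\le C\gamma a_1 .
\]
Each $\eta_j$ is 1-Lipschitz, so $\zeta_k^{1/2}\le\sqrt{2/k}\sum_j\chi_j(x_0)\le C$. Also $a_1\ge1/(2n)$ by \eqref{eq:lin}. Hence
\[
\frac1{a_1}\sum_{j>r/2}ja_j\le Cnk\Big(\frac kn\Big)^{r/2}\le Ck^22^{-r/2}\,\frac kn=o(\kappa_n^2).
\]
Altogether, $\sum_{j\ge2}ja_j\le C\kappa_n^2a_1$. In particular, $\V(U)=a_1(1+O(\kappa_n^2))$.

Let $\ij_1$ be the IJ of the linear kernel $\sum_{i\le k}s^1(Z_i)$. Applying Lemma \ref{lem:IJ} to the remainder $s-\sum_{i\le k}s^1(Z_i)$ gives $\E(\sqrt{\ij}-\sqrt{\ij_1})^2\le C\kappa_n^2a_1$. By Lemma \ref{lem:IJ}, \eqref{eq:lin} and Chebyshev's inequality, $\ij_1/a_1=1+O_p(\sqrt{k/n})$. This proves that $\ij/\V(U)=1+O_p(\kappa_n)$.

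Finally, $U-\E[U]$ differs from $(k/n)\sum_{i\le n}s^1(Z_i)$ by a term of variance $o(a_1)$. This sum satisfies Lyapunov's condition by \eqref{eq:lin}, because $k/n\to0$. Slutsky's lemma gives the normal limit. All the bounds in Steps 2--5 are uniform in $f$. \hfill$\blacksquare$

\end{document}
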